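\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\title{\bf The Kinetic Energy of Trajectory Approximation\\ by Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural ordinary differential equation (ODE) whose width equals the dimension $d$ can follow the solution of a continuity equation with a bounded Lipschitz vector field, uniformly in time and to any accuracy $\epsilon$ in the Wasserstein distance. We ask how much kinetic energy it has to spend. For $d\ge3$, and for a class of activations that includes the ReLU and the logistic function, we show that $O(\epsilon^{-(1-2/d)})$ is enough. This is optimal up to a factor $\log^{2/d}(1/\epsilon)$, however large the weights are and however often they switch. For general curves of finite action, the worst-case order is exactly $1/\epsilon$. As a corollary, the energy needed to steer one density arbitrarily close to another in a bounded region is at most a constant times their Wasserstein distance. The first power of the distance is sharp, whereas the Benamou--Brenier formula gives the second power for unconstrained vector fields.
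\end{abstract}

\section{INTRODUCTION}

A neural ODE \cite{chen} transports a probability measure along a vector field computed by a neural network. If the weights are regarded as controls, the expressive power of the model becomes a controllability property of a continuity equation. Ruiz-Balet and Zuazua \cite{rbz} proved approximate controllability between two measures. Elamvazhuthi, Gharesifard, Bertozzi and Osher \cite{egbo} proved that $d$ neurons in $\R^d$ can even follow the whole curve of measures generated by a bounded Lipschitz vector field. They point out that so narrow a network cannot in general approximate the field strongly, and they use rapidly oscillating weights to approximate it weakly.

Later work has estimated the cost of such approximations in terms of the network. The number of switches is studied in \cite{ahz,elam,grb}, the time needed with a fixed family of layers in \cite{clls}, the accumulated Barron norm in \cite{db}, and the description length of a path of maps in \cite{guo}. A bound on the Barron norm also bounds the velocities. Such a bound is available for fields with more than $d/2+2$ derivatives, as used in \cite{grb}, but not for general Lipschitz fields.

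We consider a cost that depends only on the motion of the mass, namely its kinetic energy. This is the functional in the Benamou--Brenier formulation of optimal transport \cite{bb}, and it is a standard penalty in the training of neural ODEs \cite{finlay}. Its approximation theory has been developed for networks that grow with the accuracy \cite{mrz}. For a network of fixed size, it measures what is lost by having only weak convergence of the velocities. We know of no earlier estimate of this loss. The constructions of \cite{grb}, for example, explicitly leave the energy aside \cite[Remark 1.6]{grb}. Lower bounds on the size of the weights or on the number of switches do not answer the question, because a control of small energy may have huge weights and arbitrarily many switches.

\emph{Statement of Contributions:} For $d\ge3$ we determine the exponent at which the energy of trajectory approximation blows up. Under the hypotheses that \cite{egbo} places on the vector field and the initial measure, it is $1-2/d$. In particular, the blow-up is unavoidable, but its exponent stays below one in every dimension. For curves that merely have finite action, such as the optimal transport geodesics mentioned as a future direction in \cite{egbo}, the exponent is $1$. We also obtain a sharp H\"older inequality, with exponent $1/2$, between the length of the shortest neural transport and the Wasserstein distance. It is an analogue of Shnirelman's inequality for incompressible flows \cite{shn}. The upper bounds rest on the fact that three neurons can give different velocities to all the particles of a hyperplane while wasting only a constant factor. The lower bounds rest on a rigidity property of short neural flows that is uniform in the weights.

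\section{Problem Formulation and Motivation}

Throughout, $d\ge3$ and $T>0$. Given an activation function $\sigma:\R\to\R$, let $\Sigma:\R^d\to\R^d$ apply $\sigma$ to each coordinate, and put
\[
\cN=\{x\mapsto A\Sigma(Wx+\theta)\ :\ A,W\in\R^{d\times d},\ \theta\in\R^d\}.
\]
A \emph{control} is a piecewise constant map $t\mapsto f_t\in\cN$ with finitely many pieces. If $\Phi_t$ is the flow of $\dot x=f_t(x)$, then $\nu_t=(\Phi_t)_\#\mu_0$ is the solution of
\begin{equation}\label{eq:neural}
\partial_t\nu+\nabla\cdot(f_t\nu)=0,\qquad \nu_0=\mu_0 .
\end{equation}
The \emph{energy} of the control is
\[
E(f)=\int_0^T\!\!\int_{\R^d}|f_t(x)|^2\,d\nu_t(x)\,dt .
\]
The main curves to be approximated are the solutions of
\begin{equation}\label{eq:ce}
\partial_t\mu+\nabla\cdot(V_t\mu)=0 ,
\end{equation}
where $V$ is bounded and Lipschitz in space and $\mu_0$ is a compactly supported probability measure. For any curve $\mu$ define
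\[
\cE_\epsilon(\mu)=\inf\Big\{E(f)\ :\ \sup_{t\in[0,T]}W_2(\nu_t,\mu_t)\le\epsilon\Big\}.
\]
The main theorem of \cite{egbo} says that $\cE_\epsilon(\mu)<\infty$ for every such solution of \eqref{eq:ce} and every $\epsilon>0$.

\begin{problem}
Does $\cE_\epsilon(\mu)$ remain bounded as $\epsilon\to0$? If not, how fast can it grow?
\end{problem}

If the width could grow, one would approximate $V$ strongly and the energy would stay bounded. At fixed width, the terms of a wide network have to be applied one after another. Sharing the time equally among $k$ terms that are orthogonal in $L^2(\nu_t)$ multiplies the energy by $k$. The issue is how much of this loss can be avoided by other strategies.

\section{Notation and Preliminaries}

We write $x^1,\dots,x^d$ for the coordinates of $x$, $e_1,\dots,e_d$ for the standard basis, $B_R$ for the closed ball of radius $R$ about the origin, and $Q=[0,1]^d$. For finite measures of equal mass, $W_2(\mu,\nu)^2$ is the minimum of $\int|x-y|^2d\Gamma$ over all couplings $\Gamma$. The \emph{action} of an absolutely continuous curve of probability measures is $\mathcal A(\mu)=\int_0^T|\mu'|^2dt$, where $|\mu'|$ is the metric derivative for $W_2$. A solution of \eqref{eq:ce} satisfies $|\mu'|\le\|V_t\|_{L^2(\mu_t)}$ almost everywhere \cite[Theorem 8.3.1]{ags}. The letters $c,C$ denote positive constants that may change from line to line.

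\begin{assumption}\label{as:V}
The field $V_t(x)$ is measurable in $t$, and $|V_t|\le K$ and $\Lip V_t\le K$ for all $t\in[0,T]$.
\end{assumption}

The next assumption is in force for the rest of the paper.

\begin{assumption}\label{as:sigma}
The activation function has the following properties.
\begin{enumerate}
\item \textbf{(Regularity)} It is globally Lipschitz.
\item \textbf{(Bump)} Some function $\beta(s)=\sum_{i=1}^3c_i\sigma(s+b_i)$ satisfies $0\le\beta(s)\le Ce^{-|s|}$ and $\int\beta=1$.
\item \textbf{(Tameness)} It is definable in an o-minimal expansion of the real field.
\end{enumerate}
\end{assumption}

For the logistic function take $\beta(s)=\sigma(s+1)-\sigma(s)$, and for $\tanh$ take half of this. For the ReLU and the softplus take $\beta(s)=\sigma(s+1)-2\sigma(s)+\sigma(s-1)$. All four are tame by Wilkie's theorem \cite{wilkie}. Since $d\ge3$, the set $\cN$ contains every field $a\beta(w\cdot x+b)$ with $a,w\in\R^d$ and $b\in\R$.

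Tameness is used only for the lower bounds, through two standard properties of definable families: uniform finiteness of the number of components, and finiteness of the Vapnik--Chervonenkis dimension \cite[Chapters 3 and 5]{vdd}. They give a constant $C=C(d,\sigma)$ for which the following hold, with $g$ ranging over the scalar components of the fields in $\cN$.
\begin{itemize}
\item[(T1)] For every $g$, every $s\in\R$ and every affine subspace $P$, the set $\{g=s\}\cap P$ has at most $C$ connected components.
\item[(T2)] Given $k\ge2$ pairs $(x_i,s_i)\in\R^d\times\R$, there are at most $k^C$ sets of the form $\{i:g(x_i)\ge s_i\}$.
\end{itemize}

\section{Analysis}

We first state the results.

\begin{theorem}\label{thm:main}\textbf{(Main Result)}
Let $\mu$ denote the solution of \eqref{eq:ce}.
\begin{enumerate}
\item If $\supp\mu_0\subset B_R$ and Assumption \ref{as:V} holds, then
\[
\cE_\epsilon(\mu)\le C\epsilon^{-(1-2/d)}\qquad(0<\epsilon\le1),
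\]
where $C=C(d,\sigma,T,K,R)$.
\item Let $\mu_0$ be uniform on $Q$. For every sufficiently small $\epsilon$ there is a field satisfying Assumption \ref{as:V} with $K=1$ for which
\[
\cE_\epsilon(\mu)\ge c\,\epsilon^{-(1-2/d)}\log^{-2/d}(1/\epsilon),
\]
where $c=c(d,\sigma,T)$.
\item For the same $\mu_0$, there is a single such field for which $\cE_\epsilon(\mu)\ge\epsilon^{-(1-2/d)}\log^{-C}(1/\epsilon)$ for all sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:action}\textbf{(Curves of Finite Action)}
Let $\mu$ be an absolutely continuous curve of probability measures on $B_R$, and suppose that $\mu_0$ has no atoms. Then, for all $\epsilon>0$,
\[
\cE_\epsilon(\mu)\le C(d,\sigma)\,\frac R\epsilon\,\mathcal A(\mu).
\]
Conversely, for every sufficiently small $\epsilon$ there is a curve of measures on $Q$, starting at the uniform measure, with $\mathcal A(\mu)\le T$ and $\cE_\epsilon(\mu)\ge c(d,\sigma,T)/\epsilon$.
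\end{theorem}

Some hypothesis on atoms is needed here, since a flow cannot split an atom.

\begin{corollary}\label{cor:bb}\textbf{(Energy of Approximate Controllability)}
Let $\mu_0,\mu^f$ be probability measures on $B_R$, and suppose that $\mu_0$ has no atoms. For every $\epsilon>0$ there is a control with
\[
W_2(\nu_T,\mu^f)\le\epsilon,\qquad E(f)\le C(d,\sigma)\,\frac RT\,W_2(\mu_0,\mu^f).
\]
Conversely, there are pairs of smooth densities on $Q$, bounded between $e^{-T/2}$ and $e^{T/2}$ and at arbitrarily small distance $D=W_2(\mu_0,\mu^f)>0$, for which $W_2(\nu_T,\mu^f)\le cD$ implies $E(f)\ge cD$. Here $c=c(d,\sigma,T)$.
\end{corollary}

The exponent in Theorem \ref{thm:main} arises as follows. The field $V$ mollified at scale $h$ can be followed by oscillating controls with energy $O(h^{2-d})$. Used alone, this requires $h\approx\epsilon$ and gives $\epsilon^{-(d-2)}$. The remainder, which has size $h$, can instead be treated one slab of thickness $\epsilon$ at a time, with energy $O(h^2/\epsilon)$. The two terms balance at $h=\epsilon^{1/d}$.

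We prepare the upper bounds first. The starting point is the oscillating construction of \cite{egbo}, with the time shares chosen to minimize the energy.

\begin{lemma}\label{lem:chatter}
Let $\mu_0$ have compact support, let $f_1,\dots,f_k\in\cN$ and $c_1,\dots,c_k\in L^\infty(0,T)$, and let $\Psi_t$ be the flow of $\sum_ic_i(t)f_i$. There is a sequence of controls whose flows converge to $\Psi$ uniformly on $[0,T]\times\supp\mu_0$ and whose energies have upper limit at most
\[
\int_0^T\Big(\sum_i|c_i(t)|\,\|f_i\circ\Psi_t\|_{L^2(\mu_0)}\Big)^2dt .
\]
\end{lemma}
\begin{proof}
Approximate the $c_i$ in $L^2$ by uniformly bounded step functions. The flows and the integrals converge by Gr\"onwall's inequality, so we may assume that the $c_i$ are step functions. Fix $\gamma>0$, and divide $[0,T]$ into short intervals $[s,s+\Delta]$ on which they are constant. On such an interval put
\[
a_i=|c_i|\,\|f_i\circ\Psi_s\|_{L^2(\mu_0)}+\gamma,\qquad \alpha_i=a_i\Big/\sum_la_l ,
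\]
and apply the fields $c_if_i/\alpha_i$ in turn, for the times $\alpha_i\Delta$. The resulting map is the composition of the time-$\Delta$ flows of the fields $c_if_i$. On bounded sets it differs from the time-$\Delta$ flow of their sum by $O(\Delta^2)$, and points move by $O(\Delta)$ within the interval. Hence the flows $\Phi$ converge uniformly to $\Psi$ as the mesh tends to zero. For a fine mesh we have $|c_i|\,\|f_i\circ\Phi_t\|_{L^2(\mu_0)}\le a_i$ on the interval, so the energy spent there is at most $\sum_i\alpha_i\Delta(a_i/\alpha_i)^2=\Delta(\sum_ia_i)^2$. Let the mesh, and then $\gamma$, tend to zero.
\end{proof}

Fix a closed ball $B$. For $v\in C(B;\R^d)$, let $[v]$ be the infimum of the numbers $\Lambda$ such that $v$ is a uniform limit on $B$ of finite sums $\sum_if_i$, $f_i\in\cN$, satisfying
\[
\sum_i\|f_i\|_{L^2(\nu)}\le\Lambda\quad\text{for every probability measure $\nu$ on $B$.}
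\]
The functional $[\,\cdot\,]$ is homogeneous, subadditive, and lower semicontinuous under uniform convergence. We estimate it by a ridge decomposition in the spirit of \cite{candes}.

\begin{lemma}\label{lem:ridge}
For $g\in H^1(\R;\R^d)$, a unit vector $\omega$, and a Schwartz vector field $v$,
\begin{align}
[x\mapsto g(\omega\cdot x)]&\le C\|g\|_2^{1/2}\|g'\|_2^{1/2},\label{eq:ridge}\\
[v]&\le C\|v\|_{\dot H^{(d-1)/2}}^{1/2}\|v\|_{\dot H^{(d+1)/2}}^{1/2}.\label{eq:sob}
\end{align}
\end{lemma}
\begin{proof}
Put $\beta_\lambda(s)=\lambda\beta(\lambda s)$. If $g$ is continuous with compact support, the Riemann sums of
\[
(g*\beta_\lambda)(\omega\cdot x)=\int g(b)\beta_\lambda(\omega\cdot x-b)\,db
\]
are sums of fields in $\cN$ and converge uniformly on $B$. The sums of the $L^2(\nu)$ norms of their terms converge, uniformly in $\nu$, to
\[
\int|g(b)|\,\|\beta_\lambda(\omega\cdot x-b)\|_{L^2(\nu)}\,db\le\|g\|_2\|\beta_\lambda\|_2 ,
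\]
where we used the Cauchy--Schwarz inequality and Fubini's theorem. Thus $[(g*\beta_\lambda)(\omega\cdot x)]\le C\lambda^{1/2}\|g\|_2$. By density this holds for all $g\in L^2$.

Now let $\lambda_k=16^k\lambda$, $g_0=g$, and $g_{k+1}=g_k-g_k*\beta_{\lambda_k}$. Then
\[
\|g_k'\|_2\le2^k\|g'\|_2,\qquad \|g_{k+1}\|_2\le C\lambda_k^{-1}\|g_k'\|_2\le C\lambda^{-1}8^{-k}\|g'\|_2 .
\]
In particular $\|g_k\|_\infty^2\le2\|g_k\|_2\|g_k'\|_2\to0$, so $g=\sum_kg_k*\beta_{\lambda_k}$ uniformly. Therefore $[g(\omega\cdot x)]\le C\lambda^{1/2}\|g\|_2+C\lambda^{-1/2}\|g'\|_2$. Optimizing in $\lambda$ gives \eqref{eq:ridge}.

Fourier inversion in polar coordinates gives
\[
v(x)=\int_{S^{d-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad
g_\omega(s)=\frac1{2(2\pi)^d}\int_\R|\rho|^{d-1}\hat v(\rho\omega)e^{i\rho s}d\rho .
\]
The functions $g_\omega$ are real and depend continuously on $\omega$ in $H^1$. By Plancherel's theorem, $\int\|g_\omega\|_2^2d\omega$ and $\int\|g_\omega'\|_2^2d\omega$ are constant multiples of $\|v\|^2_{\dot H^{(d-1)/2}}$ and $\|v\|^2_{\dot H^{(d+1)/2}}$. Apply \eqref{eq:ridge} to Riemann sums in $\omega$ and use H\"older's inequality.
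\end{proof}

As in \cite{rbz}, we will concentrate the initial measure near finitely many points. We need to do so with an energy that does not depend on how tight the concentration is. For $0<\eta\le1$, choose a cubic grid of mesh $\eta$ whose walls are $\mu_0$-null, and let $\pi_\eta$ send each point to the center of its cell.

\begin{lemma}\label{lem:collapse}
Let $\supp\mu_0\subset B_R$. There is a sequence of controls on $[0,1]$, with energies at most $C\eta$, whose flows satisfy $|\Phi_t(x)-x|\le C\eta$ on $\supp\mu_0$ and $\Phi_1\to\pi_\eta$ in $L^2(\mu_0)$. Here $C=C(d,\sigma,R)$.
\end{lemma}
\begin{proof}
We use the fact that diffeomorphisms in one dimension have bounded diameter for the $\dot H^1$ metric (compare \cite{lenells}). Translate so that the vertices of the grid are $\eta\Z^d$. Let $\varphi$ be smooth, with $\varphi'>0$, $\varphi(0)=0$ and $\varphi(s+1)=\varphi(s)+1$. Put
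\[
\alpha=\sin^2(\pi t/2),\qquad\varphi_t=(1-\alpha)\,\mathrm{id}+\alpha\varphi,\qquad g_t=\dot\varphi_t\circ\varphi_t^{-1}.
\]
Then $g_t$ is smooth and $1$-periodic, $|g_t|\le\pi/2$, and
\[
\int_0^1|g_t'|^2=\dot\alpha^2\int_0^1\frac{(\varphi'-1)^2}{1-\alpha+\alpha\varphi'}
\le\dot\alpha^2\int_0^1\Big(\frac{\varphi'}\alpha+\frac1{1-\alpha}\Big)=\pi^2 .
\]
The flow of $v_t(x)=\sum_i\eta g_t(x^i/\eta)e_i$ sends $x^i$ to $\eta\varphi_t(x^i/\eta)$, and so preserves each cell. Take $B=B_{R+2d}$ and cut off $\eta g_t(\cdot/\eta)$ outside a fixed interval. Then \eqref{eq:ridge} gives $[v_t]\le C\sqrt\eta$, with $C$ independent of $\varphi$.

Hence $v$ is a uniform limit on $[0,1]\times B$ of finite sums $\sum_if_i$ that are piecewise constant in time and satisfy $\sum_i\|f_i\|_{L^2(\nu)}\le C\sqrt\eta$ for all $\nu$ on $B$. Since $v$ is Lipschitz, their flows converge to that of $v$ on $\supp\mu_0$. Apply Lemma \ref{lem:chatter} to each of them. Finally, let $\varphi$ tend to $1/2$ pointwise on $(0,1)$ and take a diagonal sequence.
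\end{proof}

We now work with finitely many particles, of masses $m_1,\dots,m_n>0$ with sum one. None of the constants $C$ will depend on $n$ or on the masses. For $u,y\in(\R^d)^n$ and a set $J$ of indices, write
\[
\|u\|^2=\sum_jm_j|u_j|^2,\qquad\langle y\rangle=\sum_jm_j\delta_{y_j},\qquad f(y)=(f(y_j))_j,\qquad m(J)=\sum_{j\in J}m_j .
\]
Let $\cM$ be the open set of configurations $y$ with distinct points. For $y\in\cM$ define
\[
N_y(u)=\inf\Big\{\sum_i\|f_i(y)\|\ :\ u=\sum_if_i(y),\ f_i\in\cN\Big\},
\]
where the sums are finite.

Let $\beta$ attain its maximum at $s_0$, and let $H=\{\omega\cdot x=b\}$ be a hyperplane. As $\tau\to0$, the fields $a\beta(s_0+(\omega\cdot x-b)/\tau)/\beta(s_0)$ converge pointwise to $a\mathbf 1_H$. Taking hyperplanes that contain just one particle, we see that the vectors $f(y)$, $f\in\cN$, span $(\R^d)^n$. So $N_y$ is a norm. It is bounded locally uniformly in $y$, because fields that give a basis at $y$ also give one nearby. Passing to limits in the definition, we obtain
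\begin{equation}\label{eq:N}
N_y(a\mathbf 1_H(y))\le\|a\mathbf 1_H(y)\|,\qquad\text{and}\qquad N_y(v(y))\le[v]\ \text{ if all }y_j\in B .
\end{equation}

A \emph{path} is a Lipschitz curve in $\cM$. Its \emph{cost} is $\int N_y(\dot y)\,dt$, and we put $\cI(y)=\int N_y(\dot y)^2dt$. Reversing a path does not change its cost. A path of cost at most $\ell$, where $\ell>0$, can be traversed in any prescribed time $\Delta$ with
\begin{equation}\label{eq:repar}
\cI(y)\le2\ell^2/\Delta .
\end{equation}
To see this, take the new time proportional to $\int(N_y(\dot y)+\gamma)\,dt$ with $\gamma>0$ small.

Let $y^\eta$ list the centers of the grid cells of positive $\mu_0$-measure, and let the $m_j$ be the measures of those cells. The next result reduces the upper bounds to the construction of paths.

\begin{proposition}\label{prop:reduce}
Let $\supp\mu_0\subset B_R$ and $\sqrt\eta\le T/2$, and let $y$ be a path on $[0,T]$ starting at $y^\eta$. There is a control such that
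\[
E(f)\le2\cI(y)+C\sqrt\eta,\qquad W_2\big(\nu_t,\langle y(s(t))\rangle\big)\le C\eta\quad(0\le t\le T),
\]
where $|s(t)-t|\le\sqrt\eta$, $s(T)=T$, and $C=C(d,\sigma,R)$.
\end{proposition}
\begin{proof}
Let $f_1,f_2,\dots$ enumerate the fields with rational weights, and put
\[
N^k_y(u)=\min\Big\{\sum_{i\le k}|c_i|\,\|f_i(y)\|\ :\ u=\sum_{i\le k}c_if_i(y),\ |c_i|\le k\Big\}.
\]
Then $N^k_y(u)$ decreases to $N_y(u)$. Indeed, one can approximate the terms of any decomposition by rational ones and expand the small remainder in a basis. Since the path is compact and Lipschitz, $N^k_y(\dot y)$ is bounded along it for large $k$. So $\int N_y^k(\dot y)^2dt\to\cI(y)$.

Choose minimizers $c_i(t)$ measurably. By uniqueness for ODEs, $y(t)$ is the image of $y^\eta$ under the flow of $\sum_ic_i(t)f_i$. Lemma \ref{lem:chatter}, applied to the measure $\langle y^\eta\rangle$, gives a control $f^*$ that follows $y$ within $\eta$ with energy at most $\cI(y)+\eta$.

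The fields $f_t^*$ and their flow $\Phi^*_t$ are globally Lipschitz. Hence the curve $\Phi^*_t\circ F$ and the energy $\int\|f^*_t\circ\Phi^*_t\circ F\|_{L^2(\mu_0)}^2dt$ depend continuously on $F\in L^2(\mu_0)$. With $f^*$ fixed, choose a control from Lemma \ref{lem:collapse} whose final map is so close to $\pi_\eta$ that both change by at most $\eta$. Run that control in time $\sqrt\eta$, which takes energy at most $C\sqrt\eta$. Then run $f^*$, sped up by the factor $T/(T-\sqrt\eta)\le2$. The claim holds with $s(t)=T(t-\sqrt\eta)_+/(T-\sqrt\eta)$.
\end{proof}

The following lemma is the source of the saving. Particles on a common hyperplane can be given tiny offsets from it at almost no cost. A thin bump then converts the offsets into individually prescribed velocities.

\begin{lemma}\label{lem:plane}
Let $H=\{x^i=b\}$ and $k\ne i$. Suppose that $y,z\in\cM$ and $z_j-y_j=u_je_k$, where the $u_j$ are all nonnegative or all nonpositive, and $u_j=0$ whenever $y_j\notin H$. For every $\gamma>0$ there is a path from $y$ to $z$, of cost at most $\|z-y\|+\gamma$, along which particle $j$ stays within $\gamma$ of the segment $[y_j,z_j]$.
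\end{lemma}
\begin{proof}
The function $\beta$ takes every value in $(0,\beta(s_0)]$. So there are real numbers $a$ and $s_j$ with $a\beta(s_j)=u_j$ whenever $u_j\ne0$. Shift these particles by $\tau s_je_i$, and shift the other particles on $H$ by $\sqrt\tau e_i$. Then follow the field $a\beta((x^i-b)/\tau)e_k\in\cN$ for unit time. This is a flow, so the particles remain distinct. It does not change $x^i$, so their velocities are constant in time, and these velocities converge to $z-y$ as $\tau\to0$. Finish with a straight segment to $z$. The first and last legs shrink to the points $y$ and $z$ of $\cM$, so their costs tend to zero.
\end{proof}

\begin{proposition}\label{prop:move}
Let $y,z\in\cM$. The following hold with $C=C(d)$.
\begin{enumerate}
\item Let $0<\delta\le a$. Suppose that $y_j=z_j$ for $j\notin J$, that $|y_j-z_j|\le\delta$ for $j\in J$, and that the numbers $y_j^1$, $j\in J$, lie in an interval of length $a$. Then there is a path from $y$ to $z$ of cost at most $C\sqrt{a\delta\,m(J)}$, along which $|y_j(t)-y_j|\le C\delta$ for all $j$.
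\item If all points of $y$ and $z$ lie in $B_R$, there is a path from $y$ to $z$ of cost at most $C\sqrt{R\|y-z\|}$, along which $\|y(t)-y\|\le C\|y-z\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume $y\ne z$. For each $j$, add one small generic number to both $y_j^3$ and $z_j^3$. At arbitrarily small cost, this makes the sets $\{y_j^3,z_j^3\}$ pairwise disjoint. The third coordinates then keep the particles distinct during all the translations below, and at both ends of each application of Lemma \ref{lem:plane}.

\emph{Rounding.} We claim that the coordinates $y_j^1$, $j\in J$, can be rounded down to $\delta\Z$ at cost $C\sqrt{a\delta\,m(J)}$. Put $G_k=2^{-k}\delta\Z$. Rounding down to $G_k$ has arbitrarily small cost if $k$ is large enough. To pass from $G_{k+1}$ to $G_k$, take the values $b\in G_{k+1}\setminus G_k$ in turn, and translate the particles of $J_b=\{j\in J:y_j^1=b\}$ together by $-2^{-k-1}\delta e_1$. Except at finitely many instants, they are the only particles on their hyperplane. By \eqref{eq:N}, the translation costs at most $2^{-k-1}\delta\sqrt{m(J_b)}$. At most $C2^ka/\delta$ values of $b$ occur, so by the Cauchy--Schwarz inequality this stage costs at most $C2^{-k/2}\sqrt{a\delta\,m(J)}$. Summing over $k$ proves the claim.

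\emph{Part 1.} Round both $y$ and $z$. Since paths are reversible, it suffices to join the rounded configurations. Their first coordinates differ by $0$ or $\pm\delta$. Make them agree by translating together the particles that have the same starting hyperplane and the same sign. Then correct the other coordinates by Lemma \ref{lem:plane}, treating one coordinate, one sign and one hyperplane $x^1\in\delta\Z$ at a time. There are at most $Ca/\delta$ moves, and the squares of their $\|\cdot\|$-lengths sum to at most $C\delta^2m(J)$. The Cauchy--Schwarz inequality gives the bound.

\emph{Part 2.} Take $\delta=\|y-z\|$ and $a=2R$, and let $J$ contain every index. Round the first and the second coordinates of both configurations, which leaves them within $C\delta$ of each other. Use Lemma \ref{lem:plane} in the hyperplanes $x^1\in\delta\Z$ to correct the coordinates $2,\dots,d$. The particles now lie on the hyperplanes $x^2\in\delta\Z$, and we use the lemma there to correct the first coordinate. There are at most $CR/\delta$ moves, whose squared lengths sum to at most $C\delta^2$. The total cost is therefore at most $C\sqrt{R\delta}$.

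In both parts, particle $j$ stays within $C(\delta+|y_j-z_j|)$ of $y_j$.
\end{proof}

We turn to the lower bounds. The aim is to show that neural flows of length $\ll\sqrt r$ have few possible outcomes at resolution $r$. Let $r=1/M$, where $M\ge2$ is an integer, and let $x_j$, $j\in I$, be the centers of the $M^d$ cubes of side $r$ that tile $Q$. In the next three statements and their proofs, $|\cdot|$ denotes the maximum norm on $\R^d$, and constants depend only on $d$ and $\sigma$.

The first lemma says, roughly, that the $L^2$ norm of a field in $\cN$ controls half a derivative in $L^1$.

\begin{lemma}\label{lem:osc}
Let $r\le\ell\le4$, and let $w_j$ be points with $r/2\le|w_i-w_j|\le2$ for $i\ne j$. Suppose that $|y_j-w_j|\le\ell$, and that $f\in\cN$ satisfies $r^d\sum_j|f(y_j)|^2\le1$. Let $\bar f$ be obtained by truncating each component of $f$ to $[-\ell^{-1/2},\ell^{-1/2}]$. Then the numbers
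\[
\Omega_j=\sup_{|x-w_j|\le\ell}|f(y_j)-\bar f(x)|
\]
satisfy $r^d\sum_j\Omega_j\le C\sqrt\ell$.
\end{lemma}
\begin{proof}
We have $|f(y_j)-\bar f(y_j)|\le\sqrt\ell\,|f(y_j)|^2$. It remains to sum the oscillations of $\bar f$ on the cubes $P_j=\{|x-w_j|\le\ell\}$. Let $g$ be a component of $f$. By continuity, the oscillation of its truncation on $P_j$ is the measure of the set of levels $|s|\le\ell^{-1/2}$ for which $P_j$ meets $\{g=s\}$.

For almost every $s$, the set $\{g=s\}$ is Lebesgue null. By Lemma \ref{lem:cover}, its part in $\bigcup_jP_j$ is then covered by $C\ell^{1-d}$ cubes of side $\ell$. Since the $w_j$ are separated, each of these cubes meets at most $C(\ell/r)^d$ of the $P_j$. So the level set meets at most $C\ell r^{-d}$ of them. Integration in $s$ completes the proof.
\end{proof}

For $J\subset I$, call a family $(y_j)_{j\in J}$ of trajectories of one control, on an interval $[t_0,t_1]$, \emph{$L$-short} if
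\[
|y_j(t_0)-x_j|\le r\quad(j\in J),\qquad \int_{t_0}^{t_1}\Big(r^d\sum_{j\in J}|\dot y_j|^2\Big)^{1/2}dt<L .
\]
Since $\cN$ is a cone, a change of time brings such a family to the form
\begin{equation}\label{eq:unit}
\dot y_j=f_t(y_j),\qquad f_t\in\cN,\qquad r^d\sum_{j\in J}|\dot y_j|^2\le1\qquad(0\le t\le L).
\end{equation}
In this parametrization put $w_j(t)=x_j+y_j(t)-y_j(0)$, so that $|w_j-y_j|\le r$.

Lemma \ref{lem:osc} applies only while the particles are separated, and a control may try to crowd them together. The next lemma shows that it can do this to only a few of them. It is modeled on the Lusin--Lipschitz estimates of Crippa and De Lellis \cite{cdl}, although here we have no bound on the gradient or on the compression of the flow.

\begin{lemma}\label{lem:rigid}
For an $L$-short family there is a set $G\subset J$, with $r^d\,\#(J\setminus G)\le CL/\sqrt r$, such that
\begin{equation}\label{eq:bilip}
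\tfrac12|x_i-x_j|\le|w_i(t)-w_j(t)|\le2|x_i-x_j|\qquad(i,j\in G,\ 0\le t\le L).
\end{equation}
\end{lemma}
\begin{proof}
Let time run. Whenever two distinct surviving indices reach equality in \eqref{eq:bilip}, remove both, treating simultaneous events one pair at a time. Let $G$ be the set of indices that are never removed. The removed pairs are disjoint, and the survivors at time $t$ satisfy \eqref{eq:bilip} at that time.

For $\ell=2^kr\le1$ with $k\ge0$, let $\Pi_\ell$ be the set of removed pairs with $\ell\le|x_i-x_j|<2\ell$. At time $t$, apply Lemma \ref{lem:osc} at scale $4\ell$ to the survivors. If a pair in $\Pi_\ell$ has not yet been removed, then $|w_i-w_j|\le4\ell$. Comparing both velocities with $\bar f_t(w_i)$ gives $|\dot y_i-\dot y_j|\le\Omega_i+\Omega_j$. The sum of these relative speeds over all such pairs is therefore at most $Cr^{-d}\sqrt\ell$.

Each pair in $\Pi_\ell$ accumulates a relative displacement of at least $\ell/2$ before it is removed. Integrating in time, we get $r^d\,\#\Pi_\ell\le CL/\sqrt\ell$. Now sum over $k$.
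\end{proof}

We next apply Maurey's sampling method \cite{pisier} in the time variable. In \cite{grb}, sampling in time is used to construct controls. Here it serves to compress the description of an arbitrary control.

\begin{proposition}\label{prop:few}
For $0<\kappa\le1$ there is a set $\cZ\subset(\R^d)^I$, with
\[
\log\#\cZ\le Cr^{-1}\log(1/r),
\]
that has the following property. For every $\kappa\sqrt r$-short family there is $z\in\cZ$ such that the final position of $y_j$ is within $4r$ of $z_j$ for all but $C\kappa r^{-d}$ indices $j\in J$.
\end{proposition}
\begin{proof}
Put $L=\kappa\sqrt r$ and $a=L/M$, so that $aL=\kappa^2r^2$. Let $\bar f$ denote truncation at $(4r)^{-1/2}$, and let $\lfloor\cdot\rfloor$ round each coordinate down to $r^2\Z$. Define $\cZ$ as the set of all final values $z^{(M)}$ of the recursion
\begin{equation}\label{eq:rec}
z_j^{(0)}=x_j,\qquad z_j^{(k)}=z_j^{(k-1)}+\big\lfloor a\bar f_k(z_j^{(k-1)})\big\rfloor\qquad(j\in I),
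\end{equation}
where $f_1,\dots,f_M\in\cN$ are arbitrary. We have $|a\bar f_k|\le r$. Given $z^{(k-1)}$, the next value is therefore determined by comparing the components of $af_k$, at $r^{-d}$ points, with the thresholds in $r^2\Z\cap[-r,r]$. By (T2) there are at most $r^{-C}$ possibilities. Hence $\#\cZ\le r^{-CM}$.

Take a short family in the form \eqref{eq:unit}, and let $G$ be given by Lemma \ref{lem:rigid}. For $j\in G$, let $\Omega_j(t)$ be given by Lemma \ref{lem:osc} at scale $4r$. Choose independent times $s_k$, uniform in $I_k=[(k-1)a,ka]$, and define
\begin{gather*}
D_j=\max_k\int_{I_k}|\dot y_j|\,dt,\qquad
D_j'=\max_k\Big|y_j(ka)-y_j(0)-a\sum_{l\le k}\dot y_j(s_l)\Big|,\qquad
D_j''=a\sum_k\Omega_j(s_k).
\end{gather*}
The expression inside $D_j'$ is a martingale in $k$. Each coordinate of its $k$th increment has variance at most $a\int_{I_k}|\dot y_j|^2dt$. The Cauchy--Schwarz inequality, Doob's inequality and Lemma \ref{lem:osc} give, respectively,
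\[
r^d\sum_{j\in G}D_j^2\le\kappa^2r^2,\qquad
\mathbb E\,r^d\sum_{j\in G}(D_j')^2\le C\kappa^2r^2,\qquad
\mathbb E\,r^d\sum_{j\in G}D_j''\le CL\sqrt r=C\kappa r .
\]
By Markov's inequality, we can fix the times $s_k$ so that $D_j,D_j',D_j''\le r$ for all but $C\kappa r^{-d}$ indices in $G$.

Run \eqref{eq:rec} with the fields $f_{s_k}$. For each index that satisfies these three bounds, we claim that $|z_j^{(k)}-w_j(ka)|\le3r$ for all $k$. This is clear for $k=0$. If it holds before step $k$, then $|z_j^{(l-1)}-w_j(s_l)|\le3r+D_j\le4r$ for $l\le k$. Consequently $|\bar f_{s_l}(z_j^{(l-1)})-\dot y_j(s_l)|\le\Omega_j(s_l)$, and
\[
|z_j^{(k)}-w_j(ka)|\le D_j'+D_j''+Mr^2\le3r .
\]
This proves the claim, and so $|z_j^{(M)}-y_j(L)|\le4r$. Finally, $\#(J\setminus G)\le C\kappa r^{-d}$.
\end{proof}

Closeness in $W_2$ does not tell us which particle goes where. To make the displacement of the particles visible, we print fine stripes on the density. We then shift the stripes in a pattern that no element of $\cZ$ reproduces.

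\begin{proposition}\label{prop:pair}
There are constants $c_*,C_*>0$, depending only on $d,\sigma,T$, with the following property. For all sufficiently small $r=1/M$ there are smooth fields $S,U$, compactly supported in the interior of $Q$, with
\[
|S|,|U|\le C_*r,\qquad\Lip S\le1,\qquad\Lip U\le C_*r/h_r,\qquad h_r:=\Big(\frac r{\log(1/r)}\Big)^{1/d}.
\]
Let $\mu^a$ be the image of the uniform measure on $Q$ under the time-$T/2$ flow of $S$, and let $\mu^b$ be the image of $\mu^a$ under the time-one flow of $U$. Suppose that a control transports a compactly supported measure $\nu_{t_0}$, of any finite mass, along the curve $\nu_t$. If $\nu_{t_0}$ and $\nu_{t_1}$ are within $W_2$-distance $c_*r$ of measures whose restrictions to $Q$ are $\mu^a$ and $\mu^b$, respectively, then
\begin{equation}\label{eq:long}
\int_{t_0}^{t_1}\|f_t\|_{L^2(\nu_t)}\,dt\ge c_*\sqrt r .
\end{equation}
\end{proposition}
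\begin{proof}
\emph{The stripes.} Let $p$ be a large constant multiple of $r$, specified below. Fix a smooth cutoff $0\le\zeta\le1$, supported in the interior of $Q$ and equal to one on $[1/8,7/8]^d$. Put
\[
S(x)=-\frac p{4\pi}\,\zeta(x)\sin(2\pi x^1/p)\,e_1 .
\]
For small $r$ we have $\Lip S\le1$ and $|\nabla\cdot S|\le1$. The density of $\mu^a$ on $Q$ thus lies between $e^{-T/2}$ and $e^{T/2}$. On $Q'=[1/4,3/4]^d$ it equals $\rho(x^1/p)$, where $\rho$ is the even $1$-periodic density obtained from the constant $1$ by following $\dot s=-\sin(2\pi s)/(4\pi)$ for time $T/2$. Since $\cos(2\pi s)$ increases along this flow,
\[
c_0:=\int_0^1\rho(s)\cos(2\pi s)\,ds>0 .
\]

\emph{The shift.} Tile $Q'$ by cubes of side $h$, where $h$ is comparable to a small constant multiple of $h_r$, also specified below. Since $d\ge3$, we have $\sqrt r/h\to0$ as $r\to0$. Fix $\chi,\tilde\chi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, such that $\chi\not\equiv0$ and $\tilde\chi=1$ near $\supp\chi$. Let $\chi_k,\tilde\chi_k$ be their rescaled copies in the $k$th cube. For signs $\xi_k=\pm1$, put
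\[
U=\frac p4\sum_k\xi_k\tilde\chi_k\,e_1,\qquad\Xi=\sum_k\xi_k\chi_k,\qquad\phi(x)=\Xi(x)\sin(2\pi x^1/p).
\]
For small $r$, the density of $\mu^b$ on $\supp\chi_k$ is $\rho(x^1/p-\xi_k/4)$. The mean of $\sin(2\pi s)\rho(s-\xi_k/4)$ over a period is $\xi_kc_0$. Averaging over periods gives, for every choice of signs,
\begin{equation}\label{eq:signal}
\int\phi\,d\mu^b=c_1+O(p/h),\qquad c_1:=2^{-d}c_0\int\chi\in(0,1).
\end{equation}

\emph{The parameters and the signs.} Set $p=64\pi r/c_1$. Let $m_j$ be the $\mu^a$-measure of the cube of side $r$ centered at $x_j$, so that $e^{-T/2}r^d\le m_j\le e^{T/2}r^d$. Fix $\kappa$ so small that the exceptional indices in Proposition \ref{prop:few} have total mass at most $c_1/16$. For $z\in(\R^d)^I$ define
\[
F(z)=\sum_jm_j\,\Xi(x_j)\sin(2\pi z_j^1/p).
\]
For fixed $z$ this has the form $\sum_k\xi_ka_k$ with $|a_k|\le Ch^d$, so $\sum_ka_k^2\le Ch^d$. For independent uniform signs, Hoeffding's inequality bounds the probability that $F(z)>c_1/8$ by $\exp(-ch^{-d})$. Choose the constant in $h$ so small that $ch^{-d}>\log\#\cZ$. We can then fix the signs so that
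\begin{equation}\label{eq:signs}
F(z)\le c_1/8\qquad\text{for all }z\in\cZ .
\end{equation}
The fields $S$ and $U$ satisfy the stated bounds.

\emph{The mean of $F$ is large.} Suppose that \eqref{eq:long} fails. Let $(X,Y_{t_0})$ be the coordinates of an optimal coupling $\Gamma$ between the given extension of $\mu^a$ and $\nu_{t_0}$. Let $Y_t$ be the trajectory of the control through $Y_{t_0}$. Then $\|X-Y_{t_1}\|_{L^2(\Gamma)}\le2c_*\sqrt r$.

If $|\psi|\le1$ and $\psi$ is supported in $Q'$, then every coupling $(X,Y)$ in which $\{X\in Q\}$ has mass one satisfies
\begin{equation}\label{eq:test}
\int|\psi(X)-\psi(Y)|\le\Lip(\psi)\,\|X-Y\|_{L^2}+16\|X-Y\|_{L^2}^2 .
\end{equation}
Indeed, $X\notin Q$ and $\psi(Y)\ne0$ force $|X-Y|\ge1/4$. For small $r$ we have $\Lip\phi\le1/r$. So \eqref{eq:signal}, \eqref{eq:test} and the hypothesis on $\nu_{t_1}$ give $\int\phi(Y_{t_1})\,d\Gamma\ge c_1-c_*-o(1)$. Applying \eqref{eq:test} to $\Xi$, we can replace the factor $\Xi(Y_{t_1})$ in this integral by $\Xi(X)$, with an error $O(\sqrt r/h)$. Where $X$ lies in the $j$th cube, we can further replace it by $\Xi(x_j)$, with a total error $O(r/h)$.

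For each $j\in I$, draw one trajectory $y_j$ from the law of $Y$ conditioned on $X$ lying in the $j$th cube. We have shown that
\begin{equation}\label{eq:large}
\mathbb E\,F(y(t_1))\ge c_1-c_*-o(1).
\end{equation}

\emph{The mean of $F$ is small.} Let $J$ be the set of $j$ for which $y_j(t_0)$ is within $r$ of $x_j$ in the maximum norm. Then
\[
\mathbb E\,m(I\setminus J)\le\Gamma(|X-Y_{t_0}|>r/2)\le4c_*^2 .
\]
Also $\mathbb E\,r^d\sum_j|\dot y_j|^2\le e^{T/2}\|f_t\|^2_{L^2(\nu_t)}$. By the inequalities of Jensen and Markov, the family $(y_j)_{j\in J}$ is $\kappa\sqrt r$-short except with probability at most $Cc_*/\kappa$. When it is short, Proposition \ref{prop:few} and \eqref{eq:signs} give
\[
F(y(t_1))\le\frac{c_1}8+\frac{8\pi r}p+2\cdot\frac{c_1}{16}+2m(I\setminus J)=\frac{3c_1}8+2m(I\setminus J).
\]
Since $|F|\le1$, it follows that $\mathbb E\,F(y(t_1))\le3c_1/8+8c_*^2+Cc_*/\kappa$. If $c_*$ is small enough, this contradicts \eqref{eq:large} for all small $r$.
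\end{proof}

We can now prove the results stated at the beginning of the section.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Multiplying $V$ by a cutoff does not change $\mu$, provided that the cutoff equals one on $B_{R+KT+1}$. So we may assume that the $V_t$ have a common compact support. Let $X_t$ be the flow of $V$, and let $B$ be a ball that contains, with margin one, all trajectories starting in $B_{R+1}$. Constants below do not depend on $\eta$, which is taken small.

Let $\delta$ be small, with $T/\delta$ an integer, and put $h=\delta^{1/d}$ and $q=\lceil1/h\rceil$. With a standard mollifier $\varrho_h$, define
\[
v_k=\varrho_h*\frac1\delta\int_{k\delta}^{(k+1)\delta}V_t\,dt .
\]
Since $\|\nabla V_t\|_2\le C$, we have $\|v_k\|_{\dot H^s}\le Ch^{1-s}$ for each $s\ge1$. As $d\ge3$, estimate \eqref{eq:sob} gives $[v_k]\le Ch^{1-d/2}$.

We construct a path from $y^\eta$ that follows the true positions $\bar y_j(t)=X_t(y_j^\eta)$. It consists of $T/\delta$ steps, which we group into consecutive sweeps of $q$ steps, the last sweep being possibly incomplete. Cut $B$ into $q$ slabs of equal thickness orthogonal to $e_1$. At the start of each sweep, partition the indices according to the slab that contains $\bar y_j$, and assign one class $J_k$ to each step $k$ of the sweep. Step $k$ has two stages:
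\begin{itemize}
\item[(i)] All particles follow $v_k$ for time $\delta$.
\item[(ii)] The particles of $J_k$ are reset to positions within $\delta$ of $\bar y_j((k+1)\delta)$, chosen so that all particles remain distinct.
\end{itemize}

Mollification changes the field by at most $Ch$. So if a particle is at distance $e$ from its true position at time $k\delta$, then after (i) it is at distance at most $(1+C\delta)e+C\delta h$ from its true position at time $(k+1)\delta$. At most $2q$ steps have passed since the start or since its last reset. Its error is therefore at most
\[
(1+C\delta)^{2q}(\delta+2Cq\delta h)\le C\delta .
\]
A sweep lasts $q\delta\le2h$, so the first coordinates of the particles of $J_k$ lie in an interval of length $Ch$. Carry out (ii) by Part 1 of Proposition \ref{prop:move}. Together with \eqref{eq:N}, this shows that step $k$ has cost at most
\[
C\delta h^{1-d/2}+C\sqrt{h\delta\,m(J_k)} .
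\]
Traverse it during $[k\delta,(k+1)\delta]$ as in \eqref{eq:repar}. Then $|y_j(t)-\bar y_j(t)|\le C\delta$ at all times. The masses $m(J_k)$ sum to at most one in each sweep, and there are at most $Ch/\delta$ sweeps. Hence
\[
\cI(y)\le C\sum_k\big(\delta h^{2-d}+h\,m(J_k)\big)\le C\big(h^{2-d}+h^2/\delta\big)\le C\delta^{-(1-2/d)} .
\]
Moreover $W_2(\langle\bar y(t)\rangle,\mu_t)\le C\eta$, because $X_t$ is Lipschitz. Take $\delta$ comparable to a small multiple of $\epsilon$, and apply Proposition \ref{prop:reduce} with $\eta$ sufficiently small.

\emph{Part 2.} Take $S,U$ from Proposition \ref{prop:pair} and put $\tau=C_*r/h_r$. Let $V^r$ equal $S$ on $[0,T/2]$, and afterwards let it alternate between $U/\tau$ and $-U/\tau$ on intervals of length $\tau$. For small $r$, Assumption \ref{as:V} holds with $K=1$. The solution passes from $\mu^a$ to $\mu^b$ on at least $T/(8\tau)$ disjoint intervals of length $\tau$.

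A control that follows this solution within $c_*r$ satisfies \eqref{eq:long} on each of these intervals. By the Cauchy--Schwarz inequality, it spends energy at least $c_*^2r/\tau$ on each. Thus
\begin{equation}\label{eq:lower}
E(f)\ge\frac{Tc_*^2\,r}{8\tau^2}=c\,r^{-(1-2/d)}\log^{-2/d}(1/r).
\end{equation}
Take $r=1/M$, where $M$ is the integer part of $c_*/\epsilon$.

\emph{Part 3.} Choose disjoint cubes $Q_k=a_k+\ell_kQ\subset Q$, with $\ell_k=k^{-2}$ for $k\ge k_0$ and $k_0$ large. Put $r_k=2^{-k}$ and
\[
V_t(x)=\sum_k\ell_k\,V_t^{r_k}\big((x-a_k)/\ell_k\big).
\]
The $k$th term vanishes outside the interior of $Q_k$, so Assumption \ref{as:V} holds with $K=1$ and each $Q_k$ is invariant. Rescale $Q_k$ to $Q$, and multiply all measures by $\ell_k^{-d}$. This preserves $\cN$, and it multiplies both $W_2^2$ and the energy by $\ell_k^{-d-2}$. Proposition \ref{prop:pair} allows arbitrary mass outside $Q$, so \eqref{eq:lower} applies to the rescaled control. It gives
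\[
\cE_\epsilon(\mu)\ge c\,\ell_k^{d+2}\,2^{k(1-2/d)}k^{-2/d}\qquad\text{whenever }\epsilon\le c_*2^{-k}\ell_k^{1+d/2}.
\]
The largest such $k$ satisfies $k\le C\log(1/\epsilon)$ and $2^{-k}\le C\epsilon\log^{d+2}(1/\epsilon)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:action}]
Given $\delta>0$, choose $0=t_0<\dots<t_l\le T$ so that $\mu$ has length $\delta$ on each $[t_k,t_{k+1}]$ and length less than $\delta$ on $[t_l,T]$. By gluing optimal couplings we obtain random variables $Z_k$, with laws $\mu_{t_k}$, such that $\|Z_{k+1}-Z_k\|_{L^2}\le\delta$.

Partition $B_R$ into finitely many Borel sets $P$ of diameter at most $\delta$. Since $\mu_0|_P$ has no atoms, some Borel map pushes it forward to the law of $(Z_0,\dots,Z_l)$ restricted to $\{Z_0\in P\}$. Combine these maps and replace the zeroth component by the identity. We obtain maps $F_k$ with
\[
F_0=\mathrm{id},\qquad(F_k)_\#\mu_0=\mu_{t_k},\qquad\|F_{k+1}-F_k\|_{L^2(\mu_0)}\le2\delta .
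\]
Approximate $F_1,\dots,F_l$ in $L^2(\mu_0)$ by continuous maps into $B_R$, evaluate these at $y^\eta$, and perturb the values to make them distinct. For all small $\eta$, this gives configurations $y^{(0)}=y^\eta,y^{(1)},\dots,y^{(l)}\in\cM$, with points in $B_{2R}$, such that
\[
\|y^{(k+1)}-y^{(k)}\|\le4\delta,\qquad W_2(\langle y^{(k)}\rangle,\mu_{t_k})\le\delta .
\]
Join consecutive configurations during $[t_k,t_{k+1}]$ by Part 2 of Proposition \ref{prop:move}, and stay at rest after $t_l$. The resulting path satisfies $W_2(\langle y(t)\rangle,\mu_t)\le C\delta$. By \eqref{eq:repar} and the Cauchy--Schwarz inequality,
\[
\cI(y)\le CR\sum_k\frac\delta{t_{k+1}-t_k}\le\frac{CR}\delta\sum_k\int_{t_k}^{t_{k+1}}|\mu'|^2dt\le\frac{CR}\delta\,\mathcal A(\mu).
\]
Take $\delta$ to be a small multiple of $\epsilon$, apply Proposition \ref{prop:reduce}, and let $\eta\to0$.

For the converse, repeat Part 2 of the preceding proof with $\tau=C_*r$. The field is still bounded by one, so $\mathcal A(\mu)\le T$. The first inequality in \eqref{eq:lower} now gives $E(f)\ge c/r$.
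\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bb}]
We may assume that $\delta=W_2(\mu_0,\mu^f)>0$. Carry out the preceding construction with the single interval $[0,T]$, approximating $F_1$ closely enough that also $W_2(\langle y^{(1)}\rangle,\mu^f)\le\epsilon/2$. Then $\cI(y)\le CR\delta/T$, and Proposition \ref{prop:reduce} with small $\eta$ gives the control.

For the converse, take the pair $\mu^a,\mu^b$ of Proposition \ref{prop:pair}. Their distance $D$ is at most $C_*r$. It is positive, since otherwise the zero control would violate \eqref{eq:long}. If $W_2(\nu_T,\mu^b)\le(c_*/C_*)D$, then \eqref{eq:long} gives $E(f)\ge c_*^2r/T\ge cD$.
\end{proof}

\section{Conclusion}

A narrow neural ODE can follow every Lipschitz continuity equation, but in dimension $d\ge3$ it cannot always do so with bounded kinetic energy. The worst-case growth is $\epsilon^{-(1-2/d)}$, up to a factor $\log^{2/d}(1/\epsilon)$ that we have not removed. For curves of finite action it is exactly of order $1/\epsilon$.

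The upper bounds need only the fields $a\beta(w\cdot x+b)$, so they hold for every width that is at least three. The lower bounds use only that the fields are Lipschitz, that they satisfy (T1) and (T2), and that their class is preserved by rescaling and translation. They therefore hold for feedforward networks of any fixed width and depth with the same activations. We have not treated dimensions one and two. It would also be useful to know the least energy when the weights and the number of switches are constrained as well, since our controls make no attempt to economize on either.

\appendix
\section{Appendix}

The following covering estimate is a simple case of Vitushkin's inequality; see \cite{yc}.

\begin{lemma}\label{lem:cover}
Let $g$ be a component of a field in $\cN$, and suppose that $Z=\{g=s\}$ is Lebesgue null. For $0<\ell\le4$, the part of $Z$ in any cube of side $12$ can be covered by $C(d,\sigma)\,\ell^{1-d}$ cubes of side $\ell$.
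\end{lemma}
\begin{proof}
Choose a grid of mesh $\ell$ with no vertex in $Z$. For each closed grid cube that meets $Z$ inside the given cube, choose a face $F$ of least dimension that meets $Z$, allowing the grid cube itself. Its dimension $k$ is at least one, and $Z$ misses its relative boundary. Hence the relative interior of $F$ contains a connected component of the intersection of $Z$ with the affine hull of $F$. By (T1), each $k$-plane of the grid contains at most $C$ chosen faces. The number of relevant $k$-planes is at most $C\ell^{k-d}\le C\ell^{1-d}$, and each face belongs to at most $2^d$ grid cubes. Summing over $k$ proves the lemma.
\end{proof}

\end{document}
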